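\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}
\title{Exact Expressivity of Bi-Lipschitz Normalizing Flows:\\
Finite Depth, Score Growth and an Obstruction in Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bi-Lipschitz normalizing flows approximate every density if their Lipschitz constants may diverge with the accuracy. We determine, for densities on $\R^n$ with Lipschitz score $s$, when the constants can stay bounded. For $n\notin\{4,5\}$ this happens if and only if $\|s(x)\|$ grows linearly at infinity. In that case no approximation is needed. The density is transported exactly to the standard Gaussian on $\R^n$ by an ODE with Lipschitz velocity, and hence by finitely many contractive residual blocks. We assume no convexity and add no latent dimensions. For dissipative targets, including all finite Gaussian mixtures, polynomially many blocks suffice in every dimension. In dimension four an exact bi-Lipschitz transport still exists. In dimension five the level set of the density at infinity can be any homotopy $4$-sphere. An exact transport exists if this level set is diffeomorphic to $S^4$, and only if it is bi-Lipschitz homeomorphic to $S^4$.
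\end{abstract}

\section{Introduction}

A normalizing flow describes a target density $p_H$ by an invertible map $\varphi$ that sends it to the standard Gaussian $p_Z$. Stable sampling and stable likelihood evaluation require control of both $\varphi$ and $\varphi^{-1}$. Invertible residual networks (iResNets) provide this control by design, with constants fixed by the depth and by the Lipschitz bound of a block~\cite{Behrmann}.

Fixed constants exclude some targets~\cite{Cornish,Verine}. Iske and Sch\"onlieb~\cite{IS} showed that all obstructions to $L^1$-approximation disappear once the constants may depend on the accuracy. Their transports solve the probability flow ODE of a variance-preserving (VP) diffusion, and are bi-Lipschitz whenever the score stays Lipschitz along the diffusion. This leaves open the regime in which a stability guarantee is most useful. \emph{Which targets can be reached with constants, or with a depth, that do not depend on the accuracy?}

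The known sufficient conditions essentially require $p_H$ to be a perturbation of a strongly log-concave density. The known necessary conditions, such as Gaussian concentration, are much weaker, and they take no account of invertibility. Invertibility is a real constraint. If $\varphi$ is an exact bi-Lipschitz transport of a continuous density, the change-of-variables formula gives
\begin{equation}\label{eq:levels}
 \sup_{x\in\R^n}\Bigl|\log p_H(x)+\tfrac12\|\varphi(x)\|^2\Bigr|<\infty .
\end{equation}
Thus $\varphi$ must turn all distant level sets of $p_H$ into nearly round spheres, with the same distortion bound at every scale.

\textbf{Contribution:} We answer the question for targets with Lipschitz score in all dimensions other than five. Regularity is needed only for the score of $p_H$ itself, and the criterion is a growth condition on that score. For $n\notin\{4,5\}$ the transport is the flow of a Lipschitz vector field, so it is an iResNet of finite depth. In dimension five, the same criterion is valid if the smooth four-dimensional Poincar\'e conjecture holds, and only if its bi-Lipschitz version holds.

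\textbf{Organization:} Section~\ref{sec:setting} fixes the setting and reviews earlier work. Section~\ref{sec:main} states the main results, and Section~\ref{sec:resnet} applies them to iResNets. Section~\ref{sec:examples} gives three examples that delimit the theory. The theorems are proved in the appendices.

\section{Motivation, Setting and Contributions}\label{sec:setting}

Throughout, $p_H=e^{-V}$ is a positive $C^1$ probability density function (pdf) on $\R^n$, with score $s=-\nabla V$. An \emph{exact transport} is a homeomorphism $\varphi$ of $\R^n$ with $\varphi_\#p_H=p_Z$.

\subsection{Lipschitz Flows}

Let $v:[0,1]\times\R^n\to\R^n$ be measurable in $t$ and $C^1$ in $x$, with $\int_0^1\|v_t(0)\|\,\d t<\infty$ and
\[
 \int_0^1\sup_{x}\|\nabla v_t(x)\|\,\d t\le\Lambda<\infty .
\]
We call the time-one map $\varphi$ of $\dot x=v_t(x)$ a \emph{Lipschitz flow of cost at most $\Lambda$}. It is a $C^1$-diffeomorphism, and Gr\"onwall's lemma gives
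\begin{equation}\label{eq:gronwall}
 \Lip(\varphi),\ \Lip(\varphi^{-1})\le e^\Lambda,\qquad \Lip(\varphi-\Id)\le e^\Lambda-1 .
\end{equation}
Costs add under composition and are unchanged by inversion. Any other time interval, including $[0,\infty)$, can be reparametrized to $[0,1]$.

\subsection{The Drift Condition}

Our constructions use one assumption. There are $K\ge2$ and a vector field $Y$ with $Y(0)=0$ and $\Lip(Y)\le1$ such that
\begin{equation}\label{eq:D}\tag{D}
 \|s(x)\|\le K(1+\|x\|),\qquad -\langle s(x),Y(x)\rangle\ge \frac{\|x\|^2}{K}-K\qquad\text{for all }x\in\R^n .
\end{equation}
We call $p_H$ \emph{dissipative} if one can take $Y=\Id$. Every finite Gaussian mixture is dissipative, even with unequal covariances, because its score is a pointwise convex combination of the scores of its components. A general $Y$ allows sublevel sets of $V$ that are not star-shaped and that change shape from scale to scale.

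\textbf{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms, and identify measures with their densities. The letter $c$ denotes an absolute constant and $C(\cdot)$ a constant depending only on its arguments. Both may change from line to line. Smooth means $C^\infty$.

\subsection{Related Literature}

\textbf{Volume Forms.} Moser~\cite{Moser} and Dacorogna and Moser~\cite{DM} match densities by diffeomorphisms on compact manifolds and bounded domains. Greene and Shiohama~\cite{GS} treat noncompact manifolds, without global Lipschitz bounds.

\textbf{Lipschitz Transport Maps.} Caffarelli's contraction theorem~\cite{Caffarelli} and its heat-flow version by Kim and Milman~\cite{KM} have been extended in many directions. These include compactly supported or bounded perturbations~\cite{CFJ,Neeman}, Gaussian convolutions of compactly supported measures~\cite{MS}, log-Lipschitz perturbations~\cite{FMS,BP}, and weakly or asymptotically log-concave targets~\cite{CCE,CP,Steph}. Condition~\eqref{eq:D} involves no convexity at any scale. We do use the log-Lipschitz result of~\cite{FMS,BP} as the last step of our construction. Growth conditions on the score are also closely related to logarithmic Sobolev inequalities~\cite{CGW,CS}.

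\textbf{Normalizing Flows.} Lower bounds under fixed Lipschitz constants are given in~\cite{Cornish,Verine}. Lee et al.~\cite{LPSR} approximate smooth strongly log-concave targets in Wasserstein distance by well-conditioned coupling flows, after doubling the dimension. The universality theorem of~\cite{IS} covers all pdfs, with constants that depend on the accuracy.

\textbf{Straightening Level Sets.} Wilson~\cite{Wilson} observed that level sets of Lyapunov functions are homotopy spheres. Gr\"une, Sontag and Wirth~\cite{GSW} used this to make such functions quadratic by a change of variables. Kvalheim and Sontag~\cite{KS} related the five-dimensional case to the smooth Poincar\'e conjecture. Boumal, Criscitiello and Rebjock~\cite{BCR} obtain global normal forms for Polyak--\L ojasiewicz functions. We take the topological viewpoint from these works. Their changes of variables are not shown to be globally bi-Lipschitz, and they do not match measures.

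\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Exact transport by Lipschitz flows.} Theorem~\ref{thm:main} constructs such a flow under~\eqref{eq:D}, with a cost that depends only on $n$ and $K$.
\item \textbf{Characterization of the uniform regime.} Corollary~\ref{cor:char} shows that, for Lipschitz scores, our condition is also necessary, even for weak approximation with bounded constants.
\item \textbf{The exceptional dimensions.} Theorem~\ref{thm:45} gives a bi-Lipschitz transport for $n=4$ and identifies a topological obstruction for $n=5$.
\item \textbf{Depth of iResNets.} Corollary~\ref{cor:resnet} determines when width alone can drive the error to zero.
\end{itemize}
Table~\ref{tab} collects the transports that we obtain.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Assumption on $p_H$ & Dimension & Exact transport\\
\midrule
Dissipative & all $n$ & Lipschitz flow of cost at most $(nK)^c$\\
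\eqref{eq:D} & $n\notin\{4,5\}$ & Lipschitz flow of cost at most $C(n,K)$\\
\eqref{eq:D} & $n=4$ & bi-Lipschitz homeomorphism\\
\eqref{eq:D} & $n=5$ & bi-Lipschitz homeomorphism, if the level set at infinity is $S^4$\\
\bottomrule
\end{tabular}
\caption{Summary of the existence results.}\label{tab}
\end{table}

\section{Main Results}\label{sec:main}

We begin with the existence theorem. The results of this section are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $p_H$ satisfy~\eqref{eq:D}.
\begin{itemize}
\item[I] If $n\notin\{4,5\}$, there is a Lipschitz flow $\varphi$ of cost at most $C(n,K)$ with $\varphi_\#p_H=p_Z$.
\item[II] If $p_H$ is dissipative, such a flow exists for every $n$, with cost at most $(nK)^c$.
\end{itemize}
\end{theorem}

The main difficulty lies in~\eqref{eq:levels}. The classical approach parametrizes one level set by a sphere and follows the gradient lines outwards. This may lose a constant factor of distortion at every dyadic scale, so it gives no Lipschitz bound.

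We proceed in three steps. First, we replace $V$ by a function $W$ that exhibits only \emph{finitely many} shapes on dyadic annuli, up to scaling. Each shape can be straightened by the $h$-cobordism and pseudoisotopy theorems. The straightenings at different scales have disjoint supports, so they can run simultaneously at bounded cost. Second, $V$ and $W$ still differ by a quadratically growing amount. We remove this difference exactly, by rearranging mass along the trajectories of $Y$, starting from infinity. Third, the remaining error is compactly supported, and the VP probability flow removes it.

Recall that $p_H$ satisfies a logarithmic Sobolev inequality with constant $C_{\rm LS}$ if
\[
 D_{\rm KL}(q\,\|\,p_H)\le\frac{C_{\rm LS}}2\int\bigl\|\nabla\log(q/p_H)\bigr\|^2q\,\d x
 \qquad\text{for all positive $C^1$ pdfs }q .
\]

\begin{corollary}\label{cor:char}
Let $s$ be Lipschitz and $n\notin\{4,5\}$. The following are equivalent.
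\begin{itemize}
\item[(a)] $p_H$ is a weak limit of images of standard Gaussians under maps with uniformly bounded Lipschitz constants.
\item[(b)] $p_H$ satisfies a logarithmic Sobolev inequality.
\item[(c)] $\liminf_{\|x\|\to\infty}\|s(x)\|/\|x\|>0$.
\item[(d)] $p_H$ has an exact bi-Lipschitz transport.
\item[(e)] $p_H$ has an exact transport that is a Lipschitz flow.
\end{itemize}
The cost in (e) is bounded in terms of $n$, $\Lip(s)$ and $C_{\rm LS}$. For $n=4$, conditions (a)--(d) are equivalent. For $n=5$, conditions (a)--(c) are equivalent.
\end{corollary}

The main content is the passage from (c) to (d) and (e). For $n\neq5$ it yields a dichotomy. Either one bi-Lipschitz map represents $p_H$ without error, or the constants of every approximating sequence tend to infinity.

We turn to the two remaining dimensions. Under~\eqref{eq:D} and for $n\ge2$, the level sets $\{V=r\}$ with $r$ large are all $C^1$-diffeomorphic to one smooth homotopy sphere (Lemma~\ref{lem:finite}). We denote it by $\Sigma(p_H)$.

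\begin{theorem}\label{thm:45}
Let $p_H$ satisfy~\eqref{eq:D}.
\begin{itemize}
\item[I] If $n=4$, or if $n=5$ and $\Sigma(p_H)$ is diffeomorphic to $S^4$, then $p_H$ has an exact bi-Lipschitz transport.
\item[II] If $n=5$, $s$ is Lipschitz and $p_H$ has an exact bi-Lipschitz transport, then $\Sigma(p_H)$ is bi-Lipschitz homeomorphic to $S^4$.
\item[III] Every smooth homotopy $4$-sphere equals $\Sigma(p)$ for some smooth pdf $p$ on $\R^5$ that has a Lipschitz score and satisfies~\eqref{eq:D}.
\end{itemize}
\end{theorem}

Consequently, (c) and (d) are equivalent on $\R^5$ if every homotopy $4$-sphere is diffeomorphic to $S^4$. They are inequivalent if some homotopy $4$-sphere is not bi-Lipschitz to $S^4$. Exotic $4$-spheres have recently been proposed, see~\cite{Exotic}. None of our results depends on their status.

\section{Connection to Invertible Residual Networks}\label{sec:resnet}

Fix $L\in(0,1)$. As in~\cite{Behrmann,IS}, an iResNet of depth $k$ is a map
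\[
 (\Id+f^{(k)})\circ\dots\circ(\Id+f^{(1)}),\qquad \Lip(f^{(i)})\le L .
\]
The constraint here concerns the Lipschitz constant of each residual function, rather than the norms of its weight matrices. The next result is proved in Appendix~\ref{app:resnet}.

\begin{corollary}\label{cor:resnet}
In either case of Theorem~\ref{thm:main}, let $\Lambda$ be the bound on the cost.
\begin{itemize}
\item[(i)] Some iResNet of depth $\lceil\Lambda/\log(1+L)\rceil$ with $C^1$ residuals is an exact transport of $p_H$.
\item[(ii)] For every $\varepsilon>0$ there is an iResNet $\varphi_\varepsilon$ of depth $\lceil\Lambda/\log(1+L/2)\rceil$, whose residuals are $\tanh$ networks with two hidden layers, such that $\|p_H-(\varphi_\varepsilon^{-1})_\#p_Z\|_{L^1}<\varepsilon$.
\end{itemize}
In particular, if $s$ is Lipschitz and $n\notin\{4,5\}$, then iResNets of some fixed depth approximate $p_H$ arbitrarily well in $L^1$ if and only if $\liminf_{\|x\|\to\infty}\|s(x)\|/\|x\|>0$.
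\end{corollary}

\section{Illustrative Examples}\label{sec:examples}

\textbf{The VP score need not stay Lipschitz.} On $\R^2$, take a smooth $V$ that is even in $x_2$ and equals $(2+\cos4\theta)\|x\|^2+\mathrm{const}$ for $\|x\|\ge1$, where $\theta$ is the polar angle. This target is dissipative and has a Lipschitz score. At time $t=\log2$ and at the point $re_1/\sqrt2$, the VP score satisfies $\nabla s_t=-2I_2+2\Cov(\nu_r)$, where
\[
 \nu_r(\d y)\propto\exp\bigl(-V(y)-\tfrac12\|y-re_1\|^2\bigr)\,\d y .
\]
With $y=r\eta$, the exponent is $-r^2\bigl[(2+\cos4\theta)\|\eta\|^2+\tfrac12\|\eta-e_1\|^2\bigr]+O(1)$. The bracket is at least $3/7$ on the axis $\eta_2=0$, and it equals $5/12<3/7$ at $\eta=(1/6,1/6)$. By Laplace's principle and symmetry, the variance of $y_2$ grows like $r^2$. Hence $\sup_x\|\nabla s_t(x)\|=\infty$. Theorem~\ref{thm:main} applies to this target, while the hypothesis of~\cite[Theorem~1]{IS} fails.

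\textbf{A Lipschitz generator is not enough.} For $k\ge0$ let $B_k\subset\R^2$ be the disc with centre $x_k=(3\cdot4^k,4^k)$ and radius $4^k$. These discs are disjoint and tangent to the horizontal axis. Let $\gamma$ be the unit-speed curve that follows the positive axis from the origin and goes once around each $\partial B_k$. Let $p_H$ be the law of $\gamma(|Z_0|)+Z/13$, with independent standard Gaussians $Z_0\in\R$ and $Z\in\R^2$. This density is smooth, it is a Lipschitz image of a Gaussian, and $\nabla s\succeq-169I_2$.

The curve has covered $\partial B_k$ by time $12\cdot4^k$, and it stays at distance at least $4^k$ from $x_k$. Therefore
\[
 \max_{\partial B_k}V\le72\cdot16^k+O(4^k),\qquad V(x_k)\ge\tfrac{169}2\,16^k-O(1).
\]
A homeomorphism $\varphi$ is open, so $\|\varphi(x_k)\|\le\max_{\partial B_k}\|\varphi\|$. This is incompatible with~\eqref{eq:levels}. Thus (a) and (b) hold but (d) fails, so the Lipschitz assumption in Corollary~\ref{cor:char} cannot be replaced by Gaussian smoothing.

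\textbf{Polynomial cost is necessary.} For $m\ge2$, the equal mixture of $\mathcal N(\pm me_1,I_n)$ is dissipative with $K=m^2$. The half-space $\{x_1>0\}$ has mass $1/2$ and boundary measure $(2\pi)^{-1/2}e^{-m^2/2}$. The Gaussian isoperimetric inequality gives $\Lip(\varphi^{-1})\ge e^{K/2}$ for every exact transport. By~\eqref{eq:gronwall}, the cost in Theorem~\ref{thm:main} is then at least $K/2$.

\section{Conclusion}

For targets with Lipschitz score and $n\ne5$, linear growth of the score decides whether bi-Lipschitz flows can keep their constants bounded. When they can, they represent the target exactly. For $n\notin\{4,5\}$ the same condition decides whether iResNets of fixed depth suffice.

Three points are left unresolved. The constant $C(n,K)$ in Theorem~\ref{thm:main}~I comes from a finiteness argument and is not explicit. In dimension four we obtain a bi-Lipschitz homeomorphism, but we do not show that it can be chosen as a Lipschitz flow. In dimension five, our necessary and sufficient conditions differ by the gap between bi-Lipschitz and smooth equivalence of $4$-spheres.

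\appendix
\numberwithin{equation}{section}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

The proofs use Lemmas~\ref{lem:growth}--\ref{lem:straight45} from Appendix~\ref{app:aux}. Under~\eqref{eq:D}, we always take $Y$ to be the smooth field of Lemma~\ref{lem:growth}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Reduction.} Let $\Psi$ be a bi-Lipschitz homeomorphism of $\R^n$, let $\beta\ge1$, and put $q_1=\Psi_\#\mathcal N(0,\beta^{-1}I_n)$. Suppose that $\log q_1$ is locally Lipschitz, and that $q_0=p_H$ and $q_1$ satisfy the hypotheses of Lemma~\ref{lem:tail}. Let $S$ and $q=S_\#p_H$ be given by that lemma.

The function $g=\log(q/q_1)$ is Lipschitz and vanishes for $\|x\|\ge2AR$. The map $\sqrt\beta\,\Psi^{-1}$ sends $q$ to $e^{\tilde g}p_Z$, where $\tilde g(z)=g(\Psi(z/\sqrt\beta))$ is Lipschitz. Lemma~\ref{lem:VP} gives a Lipschitz flow $U$ from $e^{\tilde g}p_Z$ to $p_Z$. Hence
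\begin{equation}\label{eq:compose}
 \varphi=U\circ(\sqrt\beta\,\Psi^{-1})\circ S
\end{equation}
is an exact bi-Lipschitz transport. It is a Lipschitz flow if $\Psi$ is one, since the dilation has cost $\frac12\log\beta$.

II: Take $\Psi=\Id$ and $\beta=6K$, so that $V_1=3K\|x\|^2+\frac n2\log\frac{\pi}{3K}$. By Lemma~\ref{lem:growth}, condition~\eqref{eq:H} holds with $A=8K$ and some $R\le(nK)^c$. The flow $S$ has cost at most $K^c$. By~\eqref{eq:D} and Lemma~\ref{lem:tail}, $\Lip(g)\le(nK)^c$. So the total cost of~\eqref{eq:compose} is at most $(nK)^c$.

I: If $n=1$, Lemma~\ref{lem:growth} shows that $V'$ has the sign of $x$ for $|x|\ge R_0$, and that $xV'(x)\ge x^2/(4K)$ there. Part II then applies with a larger $K$.

For $n\ge2$, take $W$ from Lemma~\ref{lem:finite}, $\Psi$ from Lemma~\ref{lem:straight}, and $\beta=6$. Put $j=|\det\nabla\Psi^{-1}|$. Outside a ball of radius $C=C(n,K)$,
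\begin{equation}\label{eq:V1}
 V_1=3W-\log j+\tfrac n2\log\tfrac\pi3,\qquad \|\nabla^i\log j(x)\|\le C\|x\|^{-i}\quad(i=0,1,2).
\end{equation}
Since $3W\ge\frac32V$, Lemmas~\ref{lem:growth} and~\ref{lem:finite} give~\eqref{eq:H}, with $A$ and $R$ depending only on $n$ and $K$. The bounds on $\Lip(\tilde g)$ and on the costs of $S$ and $\Psi$ also depend only on $n$ and $K$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:char}}

\begin{proof}
Clearly (e)$\Rightarrow$(d)$\Rightarrow$(a). An $\ell$-Lipschitz image of a standard Gaussian has $C_{\rm LS}\le\ell^2$. In its form for smooth compactly supported test functions, this inequality passes to weak limits. So (a)$\Rightarrow$(b).

Assume (b). Let $K_0=\Lip(s)$ and let $m$ be the mean of $p_H$. By the Otto--Villani theorem~\cite{OV,BGL}, $W_2^2(q,p_H)\le2C_{\rm LS}D_{\rm KL}(q\,\|\,p_H)$ for all $q$. Applying both inequalities to $q=\mathcal N(x,I_n)$ gives
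\begin{equation}\label{eq:scoregrowth}
 \|x-m\|\le W_2(q,p_H)\le C_{\rm LS}\bigl(\E\|Z+s(x+Z)\|^2\bigr)^{1/2}
 \le C_{\rm LS}\bigl(\|s(x)\|+(1+K_0)\sqrt n\bigr),
\end{equation}
where $Z\sim p_Z$. This proves (c).

Assume (c), and put $Y=(s(0)-s)/K_0$. Then $-\langle s,Y\rangle\ge(\|s\|^2-\|s(0)\|^2)/(2K_0)$, so~\eqref{eq:D} holds for some $K$. Theorem~\ref{thm:main} gives (e) if $n\notin\{4,5\}$, and Theorem~\ref{thm:45}~I gives (d) if $n=4$. If $n=5$, apply Theorem~\ref{thm:main} to $p_H\otimes\mathcal N(0,1)$ on $\R^6$ and project. This gives (a).

For the bound on the cost, we may assume $m=0$, because translations have cost zero. From $\E_{p_H}s=0$ and $\E_{p_H}\|X\|^2\le nC_{\rm LS}$ we get $\|s(0)\|\le K_0\sqrt{nC_{\rm LS}}$. Together with~\eqref{eq:scoregrowth}, this bounds $K$ in terms of $n$, $K_0$ and $C_{\rm LS}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:45}}

\begin{proof}
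I: Take $\Psi$ from Lemma~\ref{lem:straight45} and $\beta=6$. Then $\log q_1=-3\|\Psi^{-1}\|^2+\log j+\mathrm{const}$ is locally Lipschitz, and~\eqref{eq:V1} holds outside a ball. So~\eqref{eq:compose} is an exact bi-Lipschitz transport.

II: Let $\varphi$ be the transport. Put $V^{(k)}(x)=4^{-k}V(2^kx)$ and $\varphi^{(k)}(x)=2^{-k}\varphi(2^kx)$. By the Arzel\`a--Ascoli theorem, along a subsequence, $V^{(k)}\to V^\infty$ in $C^1_{\rm loc}$, while $\varphi^{(k)}$ and its inverse converge locally uniformly. The limit $\varphi^\infty$ is a bi-Lipschitz homeomorphism, and~\eqref{eq:levels} gives $V^\infty=\frac12\|\varphi^\infty\|^2$. Hence $\{V^\infty=1\}$ is bi-Lipschitz to $S^4$.

Lemma~\ref{lem:growth} gives $\|\nabla V^\infty(x)\|\ge\|x\|/(4K)$, and it confines the sets $\{V^{(k)}=1\}$ to a fixed annulus. By the implicit function theorem, they are eventually $C^1$-diffeomorphic to $\{V^\infty=1\}$. They are also rescaled copies of $\{V=4^k\}$, which proves the claim.

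III: Let $\Sigma$ be a smooth homotopy $4$-sphere. By Wall's theorem~\cite{Wall}, it is smoothly $h$-cobordant to $S^4$. The product of this cobordism with $S^1$ is a six-dimensional $h$-cobordism with fundamental group $\mathbb Z$. The Whitehead group of $\mathbb Z$ vanishes, so the $s$-cobordism theorem~\cite{Torsion} gives
\[
 \Sigma\times S^1\cong S^4\times S^1\cong(\R^5\setminus\{0\})/(x\sim2x).
\]
Lift to the universal covers, and reverse the direction of $\R$ if necessary. We obtain a diffeomorphism $(\pi,t):\R^5\setminus\{0\}\to\Sigma\times\R$ with $t(2x)=t(x)+1$.

Let $V$ be smooth on $\R^5$ and equal to $4^{t(x)}$ for $\|x\|\ge1$. In that region $V>0$, $\nabla V\ne0$ and $V(2x)=4V(x)$. Hence $\nabla^2V$ is bounded, and $V/\|x\|^2$ and $\|\nabla V\|/\|x\|$ are bounded below there by a positive constant. The pdf $p\propto e^{-V}$ therefore has a Lipschitz score and satisfies~\eqref{eq:D}, with $Y$ a multiple of $\nabla V-\nabla V(0)$. Its distant level sets are diffeomorphic to $\Sigma$.
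\end{proof}

\section{Proofs of Section~\ref{sec:resnet}}\label{app:resnet}

\subsection{Proof of Corollary~\ref{cor:resnet}}

\begin{proof}
(i) Divide $[0,1]$ into intervals on which the cost is at most $\log(1+L)$, and use~\eqref{eq:gronwall}.

(ii) Apply (i) with $L/2$, and let $f$ be one of the residuals. Networks with one hidden $\tanh$ layer are dense in $C^1([-r,r]^n)$~\cite{Hornik}. Choose one, $f_r$, whose values and Jacobians are within $\min\{L/2,1/r\}$ of those of $f$ on this cube. The network $x\mapsto f_r(r\tanh(x/r))$, with $\tanh$ acting coordinatewise, is $L$-Lipschitz on $\R^n$. It converges to $f$ in $C^1_{\rm loc}$ as $r\to\infty$. The resulting iResNets therefore converge in $C^1_{\rm loc}$, and their pullback densities converge pointwise to $p_H$. Scheff\'e's lemma gives convergence in $L^1$.

Finally, the inverse of an iResNet of depth $k$ is $(1-L)^{-k}$-Lipschitz. So the last assertion follows from (ii) and Corollary~\ref{cor:char}.
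\end{proof}

\section{Auxiliary Results for Section~\ref{sec:main}}\label{app:aux}

\subsection{Analytic Lemmas}

\begin{lemma}\label{lem:growth}
Assume~\eqref{eq:D}. There are $R_0\le(nK)^c$ and a smooth field, again denoted by $Y$, such that
\begin{equation}\label{eq:Y}
 Y(0)=0,\qquad\|\nabla Y\|\le1,\qquad\|\nabla\dv Y\|\le n,
\end{equation}
and, for $\|x\|\ge R_0$,
\[
 \frac{\|x\|^2}{8K}\le V(x)\le2K\|x\|^2,\qquad\|\nabla V(x)\|\le2K\|x\|,\qquad\langle Y,\nabla V\rangle(x)\ge\frac{\|x\|^2}{4K}.
\]
In the dissipative case, $Y=\Id$.
\end{lemma}

\begin{proof}
We have $V\le V(y)+1$ on the ball of radius $1/(K(2+\|y\|))$ around $y$. Since $\int e^{-V}=1$,
\begin{equation}\label{eq:loglower}
 V(y)\ge-1-n\log\bigl(\sqrt nK(2+\|y\|)\bigr).
\end{equation}
For $\|x\|\ge2K$, the original field satisfies $\langle Y,\nabla V\rangle\ge\|x\|^2/(2K)$. Solve $\dot x_t=-Y(x_t)$ with $x_0=x$, and note that $|\frac{\d}{\d t}\|x_t\|^2|\le2\|x_t\|^2$. As long as $\|x_t\|\ge2K$, it follows that
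\[
 V(x_t)\le V(x)-\max\Bigl\{2Kt,\ \frac{\bigl|\|x_t\|^2-\|x\|^2\bigr|}{4K}\Bigr\}.
\]
By~\eqref{eq:loglower}, this cannot hold for all $t$. So the trajectory reaches the ball of radius $2K$, on which $|V-V(0)|\le3K^3$. We conclude that $V(x)\ge V(0)+\|x\|^2/(4K)-4K^3$ on $\R^n$. Integrating $e^{-V}$ bounds $V(0)$ from above, and~\eqref{eq:loglower} bounds it from below. Thus $|V(0)|\le(nK)^c$, and the bounds on $V$ and $\nabla V$ follow.

Now replace $Y$ by $Y*p_Z-(Y*p_Z)(0)$. This changes $Y$ by at most $2\sqrt n$ and leaves $\Id$ unchanged. It gives~\eqref{eq:Y}, because $|\dv Y|\le n$. The bound on $\langle Y,\nabla V\rangle$ holds for $\|x\|\ge16K^2\sqrt n$.
\end{proof}

The next lemma is a two-sided form of the log-Lipschitz theorem of~\cite{FMS,BP}. We include a short proof.

\begin{lemma}\label{lem:VP}
Let $e^gp_Z$ be a pdf with $\Lip(g)\le\ell$. Its VP probability flow over $[0,\infty)$ is a Lipschitz flow of cost at most $\ell+\ell^2/2$, and it sends $e^gp_Z$ to $p_Z$.
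\end{lemma}

\begin{proof}
Put $a=e^{-t/2}$ and $\sigma^2=1-a^2$. The VP marginal is $p_t=f_tp_Z$, where $f_t(x)=\E\, e^{g(ax+\sigma Z)}$, and the velocity is $v_t=-\frac12\nabla\log f_t$. Let $\nu(\d z)\propto e^{g(ax+\sigma z)}p_Z(z)\,\d z$. Then $\|v_t\|\le a\ell/2$ and
\[
 \nabla^2\log f_t(x)=\frac{a^2}{\sigma^2}\bigl(\Cov(\nu)-I_n\bigr).
\]
Let $\omega^2$ be the variance of $\langle\theta,z\rangle$ under $\nu$, for a unit vector $\theta$. Integration by parts gives
\[
 \omega^2-1=\sigma\,\Cov_\nu\bigl(\langle\theta,z\rangle,(\partial_\theta g)(ax+\sigma z)\bigr).
\]
Hence $|\omega^2-1|\le\sigma\ell\omega$, which also implies $\omega\le1+\sigma\ell$. It follows that $\|\nabla v_t\|\le\frac12a^2(\ell/\sigma+\ell^2)$. The integral of this bound over $(0,\infty)$ is $\ell+\ell^2/2$. The flow from time $\delta$ to time $T$ sends $p_\delta$ to $p_T$. Let $\delta\to0$ and $T\to\infty$.
\end{proof}

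The following lemma matches two tails exactly. Its map is a monotone rearrangement along curves, in the spirit of Knothe~\cite{Knothe}. Only one derivative of $V_0$ is needed.

\begin{lemma}\label{lem:tail}
Let $Y$ be smooth and satisfy~\eqref{eq:Y}. Let $A\ge2$ and $R\ge4An$. Let $q_i=e^{-V_i}$, $i=0,1$, be pdfs such that $V_0\in C^1(\R^n)$ and $V_1$ is $C^2$ on $\{\|x\|\ge R\}$. Suppose that for $\|x\|\ge R$
\begin{equation}\label{eq:H}
 \frac{\|x\|^2}A\le V_0\le V_1\le A\|x\|^2,\quad\|\nabla V_i\|\le A\|x\|,\quad
 \langle Y,\nabla V_i\rangle\ge\frac{\|x\|^2}A,\quad\|\nabla^2V_1\|\le A .
\end{equation}
Then there is a Lipschitz flow $S$ of cost at most $C(A)$ such that $q=S_\#q_0$ is positive and $C^1$, and
\[
 q=q_0\ \text{ for }\|x\|\le R,\qquad q=q_1\ \text{ for }\|x\|\ge2AR,\qquad\|\nabla\log q\|\le(AR)^c\ \text{ in between.}
\]
If $Y=\Id$, the cost is at most $A^c$.
\end{lemma}

\begin{proof}
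\emph{Step 1: Mass along a trajectory.} Let $\Phi_t$ be the flow of $Y$ and $J_t=\det\nabla\Phi_t$. By~\eqref{eq:Y},
\[
 \|\nabla\Phi_t\|\le e^{|t|},\qquad\|\Phi_t(y)\|\le e^{|t|}\|y\|,\qquad\|\nabla\log J_t\|\le ne^{|t|}.
\]
Put $b=AR^2$ and $E=\{\|x\|>R,\ V_1>b\}$. We have $V_1\le b$ on the sphere of radius $R$, and $V_1$ increases along trajectories outside it. So $E$ is forward invariant, and $\|\Phi_t(y)\|\ge\|y\|/A$ for $y\in E$ and $t\ge0$. For $y\in E$ define
\[
 w_i(t,y)=q_i(\Phi_t(y))J_t(y),\qquad M_i(y)=\int_0^\infty w_i(t,y)\,\d t,\qquad h_i=\frac{q_i}{M_i}.
\]
Since $-\partial_t\log w_i=(\langle Y,\nabla V_i\rangle-\dv Y)\circ\Phi_t$ and $|\dv Y|\le n$,
\[
 \max\Bigl\{4,\frac{\|y\|^2}{2A^3}\Bigr\}\le-\partial_t\log w_i\le2Ae^{2t}\|y\|^2,\qquad\|\nabla_y\log w_i\|\le2Ae^{2t}\|y\| .
\]
In particular $M_i\in C^1(E)$, by dominated convergence. The pdf $w_i(\cdot,y)/M_i(y)$ on $[0,\infty)$ is stochastically dominated by the exponential law of rate $4$. Hence $e^{2t}$ has mean at most $2$ under it. The means of $-\partial_t\log w_i$ and $\nabla_y\log w_i$ are $h_i$ and $\nabla\log M_i$. Therefore
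\begin{equation}\label{eq:Mi}
 \frac{\|y\|^2}{2A^3}\le h_i\le4A\|y\|^2,\qquad\|\nabla\log M_i\|\le4A\|y\|,\qquad0\le\log\frac{M_0}{M_1}\le2A\|y\|^2 .
\end{equation}
The last pair of bounds uses $q_0\ge q_1$ and $\log(M_0/M_1)=V_1-V_0+\log(h_1/h_0)$. Moreover, $J_t(y)M_i(\Phi_t(y))=\int_t^\infty w_i(r,y)\,\d r$, so
\begin{equation}\label{eq:hazard}
 -\partial_t\log\bigl(J_t\,M_i\circ\Phi_t\bigr)=h_i\circ\Phi_t .
\end{equation}

\emph{Step 2: The density $q$.} Fix a smooth $\chi_0$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$, with $-2\le\chi_0'\le0$. On $E$ put $\chi=\chi_0(V_1/b)$ and
\[
 M=M_0^\chi M_1^{1-\chi},\qquad h=\chi h_0+(1-\chi)h_1-\langle Y,\nabla\chi\rangle\log\frac{M_0}{M_1},\qquad q=hM .
\]
Set $q=q_0$ outside $E$. Identity~\eqref{eq:hazard} also holds for the pair $(M,h)$. We have $\langle Y,\nabla\chi\rangle\le0$. Also $\|\nabla\chi\|\le6A^2/\|y\|$, because $\|y\|^2\le3Ab$ wherever $\nabla\chi\ne0$. Hence
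\begin{equation}\label{eq:M}
 M_1\le M\le M_0,\qquad\frac{\|y\|^2}{2A^3}\le h\le16A^3\|y\|^2,\qquad\|\nabla\log M\|\le16A^3\|y\| .
\end{equation}
Within $E$, we have $q=q_0$ where $V_1\le2b$, and $q=q_1$ where $V_1\ge3b$. The latter set contains $\{\|x\|\ge2AR\}$. To bound $\nabla\log q$, differentiate $h$ and use $\nabla h_i=-h_i(\nabla V_i+\nabla\log M_i)$ together with~\eqref{eq:H}, \eqref{eq:Mi} and~\eqref{eq:M}. This gives the stated bound $(AR)^c$.

\emph{Step 3: The rearrangement.} For $y\in E$ with $V_1(y)>2b$, define $\tau=\tau(y)$ by
\begin{equation}\label{eq:tau}
 J_\tau(y)\,M(\Phi_\tau(y))=M_0(y).
\end{equation}
The backward trajectory of $y$ reaches the level $V_1=2b$ at some time $t_0<0$. The left side of~\eqref{eq:tau} is strictly decreasing in $\tau$. It exceeds $M_0(y)$ at $t_0$ and is at most $M_0(y)$ at $0$. So there is a unique solution $\tau\in(t_0,0]$.

Set $\tau=0$ at all other points of $\R^n$. Then~\eqref{eq:tau} holds on all of $E$, and $\tau\in C^1(\R^n)$ by the implicit function theorem. Put $S(y)=\Phi_{\tau(y)}(y)$.

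Fix $y\in E$ and write $x=S(y)$. By~\eqref{eq:hazard} and~\eqref{eq:tau},
\[
 \frac1{2A^3}\int_0^{|\tau|}\|\Phi_t(x)\|^2\,\d t\le\int_0^{|\tau|}h_0(\Phi_t(x))\,\d t=\log\frac{M_0(x)}{M(x)}\le2A\|x\|^2 .
\]
Thus $|\tau|\le4A^6$ in general, and $e^{2|\tau|}\le1+8A^4$ if $Y=\Id$. Put $\varrho=\sup e^{|\tau|}$. Take logarithms in~\eqref{eq:tau} and differentiate, first in $y$ and then along the trajectory. This gives
\[
 h(x)\nabla\tau=\nabla\log J_\tau(y)+\nabla\Phi_\tau(y)^{\top}\nabla\log M(x)-\nabla\log M_0(y),
 \qquad1+\langle Y,\nabla\tau\rangle(y)=\frac{h_0(y)}{h(x)},
\]
where the derivatives of $J_\tau$ and $\Phi_\tau$ are taken at fixed $\tau$. Since $\|y\|/\varrho\le\|x\|\le\varrho\|y\|$ and $n\le\|y\|$, we obtain
\begin{equation}\label{eq:dtau}
 \|y\|\,\|\nabla\tau(y)\|\le(A\varrho)^c,\qquad1+\langle Y,\nabla\tau\rangle\ge(A\varrho)^{-c}.
\end{equation}

\emph{Step 4: $S$ is a Lipschitz flow.} For $u\in[0,1]$ let $S_u(y)=\Phi_{u\tau(y)}(y)$. Since $Y\circ\Phi_t=\nabla\Phi_t\,Y$,
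\[
 \nabla S_u=\nabla\Phi_{u\tau}\,\bigl(I_n+u\,Y\,\nabla\tau^{\top}\bigr).
\]
By~\eqref{eq:dtau} and the formula for the inverse of a rank-one perturbation, this matrix and its inverse have norm at most $(A\varrho)^c$. Hadamard's global inverse function theorem shows that $S_u$ is a diffeomorphism. The family $(S_u)$ is generated by $v_u=(\tau\circ S_u^{-1})\,Y$, and~\eqref{eq:dtau} gives $\|\nabla v_u\|\le(A\varrho)^c$. This proves both bounds on the cost. Finally, on $E$,
\[
 q(S(y))\det\nabla S(y)=h(x)M(x)J_\tau(y)\frac{h_0(y)}{h(x)}=M_0(y)h_0(y)=q_0(y).
\]
Outside $E$ we have $S=\Id$ and $q=q_0$. Hence $S_\#q_0=q$.
\end{proof}

\subsection{Topological Lemmas}

From now on we assume~\eqref{eq:D} and $n\ge2$, and $C$ stands for $C(n,K)$.

\begin{lemma}\label{lem:finite}
There is a smooth $W:\R^n\to\R$ with the following properties.
\begin{itemize}
\item[(i)] $\|\nabla^iW(x)\|\le C(1+\|x\|)^{2-i}$ for $i=0,1,2$. There is $R_1\le C$ such that $V/2\le W\le2V$ and $\langle Y,\nabla W\rangle\ge\|x\|^2/(8K)$ for $\|x\|\ge R_1$.
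\item[(ii)] Put $W_k(x)=4^{-k}W(2^kx)$ for $k\ge0$. On each compact annulus centred at $0$, the restrictions of the $W_k$ belong to a finite set that depends only on $n$, $K$ and the annulus.
\item[(iii)] For $r\ge C$, the set $\{W\le r\}$ is a compact contractible smooth domain with $0$ in its interior. Its boundary is a homotopy sphere, and is $C^1$-diffeomorphic to $\{V=r'\}$ for all large $r'$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k_0\ge0$ be minimal with $R_1:=2^{k_0}\ge4R_0$. For $k\ge k_0$ put $V^{(k)}(x)=4^{-k}V(2^kx)$ and $Y^{(k)}(x)=2^{-k}Y(2^kx)$. On $\{1/4\le\|x\|\le4\}$ they obey the three bounds of Lemma~\ref{lem:growth}, and $Y^{(k)}$ is $1$-Lipschitz.

Mollify $V^{(k)}$ at a scale $\eta<1/4$. On $\mathcal A=\{1/2\le\|x\|\le2\}$, the mollified functions are bounded in $C^2$ by a constant $C(n,K,\eta)$. So they lie in a fixed compact subset of $C^1(\mathcal A)$. Hence there is a finite set of polynomials, depending only on $n$, $K$ and $\eta$, such that each mollified function is within $\eta$ in $C^1(\mathcal A)$ of a member $G_k$. Since $Y^{(k)}$ varies by at most $\eta$ over the mollification radius,
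\[
 |G_k-V^{(k)}|\le cK\eta,\qquad\langle Y^{(k)},\nabla G_k\rangle\ge\frac{\|x\|^2}{4K}-cK\eta\qquad\text{on }\mathcal A .
\]
Fix a smooth radial $\zeta\ge0$, supported in $\mathcal A$, with $\sum_{k\in\mathbb Z}\zeta(2^{-k}x)=1$ for $x\ne0$. Set
\[
 W(x)=\sum_{k\ge k_0}\zeta(2^{-k}x)\,4^kG_k(2^{-k}x).
\]
Property (ii) and the derivative bounds are immediate. For $\|x\|\ge R_1$, the cutoffs sum to one and their gradients sum to zero. Therefore
\[
 |W-V|\le cK\eta\|x\|^2,\qquad\langle Y,\nabla W\rangle\ge\Bigl(\frac1{4K}-cK\eta\Bigr)\|x\|^2 .
\]
Taking $\eta$ to be a small multiple of $K^{-2}$ proves (i).

For (iii), let $r$ exceed the maximum of $W$ on the ball of radius $R_1$, and put $\Omega=\{W\le r\}$. The function $W$ is proper and has no critical point in $\{W\ge r\}$. Its gradient lines identify that set with $\partial\Omega\times[r,\infty)$. So $\Omega$ is a deformation retract of $\R^n$.

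For suitable $\rho$ and $r''$, we have $\{W\ge r''\}\subset\{\|x\|\ge\rho\}\subset\{W\ge r\}$. The composite inclusion is a homotopy equivalence. Thus $\partial\Omega$ is a homotopy retract of $S^{n-1}$. In particular it is connected, it is simply connected if $n\ge3$, and it has no homology in degrees $1,\dots,n-2$. Being a closed orientable manifold, it is a homotopy sphere.

Finally, outside the ball of radius $R_1$, both $V$ and $W$ increase along $Y$ at a rate bounded below. Every trajectory through $\partial\Omega$ or through $\{V=r'\}$ therefore comes from that ball and tends to infinity. It crosses each of the two hypersurfaces exactly once and transversally. This gives the $C^1$-diffeomorphism.
\end{proof}

We use uniqueness of collars, the isotopy extension theorem and the disc theorem~\cite[Chapter~8]{Hirsch}, together with three deeper results.
\begin{itemize}
\item[(T1)] Let $\Omega\subset\R^n$ be a compact contractible smooth domain bounded by a homotopy sphere. If $n\notin\{4,5\}$, then $\Omega$ is diffeomorphic to a closed ball. The same holds if $n=5$ and $\partial\Omega$ is diffeomorphic to $S^4$. For $n=2,3$ this is the smooth Schoenflies theorem~\cite{Alexander,Cerf68}. For $n\ge5$ see~\cite[\S9, Propositions A and C]{Milnor}.
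\item[(T2)] Let $n\notin\{4,5\}$. Let $F$ be smooth on $\{1\le\|z\|\le\lambda\}\subset\R^n$, without critical points, and equal to $\|z\|^2$ near the boundary. Then $F$ is joined to $\|z\|^2$ by a smooth path of functions without critical points, all equal to $\|z\|^2$ on a fixed neighbourhood of the boundary. This is the functional form of the statement that the pseudoisotopy group of $S^{n-1}$ is connected. It is due to Smale~\cite{Smale} for $n=2$, and to Cerf for $n=3$~\cite{Cerf68} and $n\ge6$~\cite{Cerf70}.
\item[(T3)] Every smooth homotopy $3$-sphere is diffeomorphic to $S^3$ (Perelman, see~\cite{MT}). Every orientation-preserving diffeomorphism of $S^3$ is smoothly isotopic to the identity~\cite{Cerf68}.
\end{itemize}

Fix $k_1\le C$ so large that Lemma~\ref{lem:finite}~(iii) applies to $r=4^{k_1}$, and write $\Omega_k=\{W_k\le1\}$ for $k\ge k_1$. The hypersurfaces $\partial\Omega_k$ lie in one annulus depending only on $K$. So the germs of $W_k$ along $\partial\Omega_k$ belong to a finite list, as $k$ and the target vary with $n$ and $K$ fixed. Every choice below is made once for each member of such a list.

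\begin{lemma}\label{lem:straight}
Let $n\notin\{4,5\}$. There is a smooth Lipschitz flow $\Psi$ of cost at most $C$, with $\Psi(0)=0$, such that
\[
 W(\Psi(z))=\|z\|^2\ \text{ for }\|z\|\ge C,\qquad\|\nabla^i\Psi^{-1}(x)\|\le C(1+\|x\|)^{1-i}\ \text{ for }i=1,2,3 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Straightening a sparse sequence of levels.} By (T1), there is an orientation-preserving diffeomorphism $e$ from the closed unit ball onto $\Omega_k$. By uniqueness of collars, we may assume that $e$ extends to an embedding of a slightly larger ball, with $W_k(e(z))=\|z\|^2$ near the unit sphere. By the disc theorem in the interior of $\Omega_k$, we may also assume that $e=\Id$ near $0$.

For small $t_0>0$, the embeddings $z\mapsto e(tz)/t$, $t_0\le t\le1$, join the inclusion to $e$ and fix a neighbourhood of $0$. Isotopy extension yields a smooth time-dependent field $u^k_t$, compactly supported in $\R^n\setminus\{0\}$, whose time-one map equals $e$ near the closed unit ball.

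Only finitely many fields $u^k$ occur. Choose $\lambda=2^m$ with $m\ge k_1$ so large that their supports, the unit sphere and all $\partial\Omega_k$ lie in $\{\lambda^{-1/2}<\|x\|<\lambda^{1/2}\}$. Let $H$ be the time-one map of
\begin{equation}\label{eq:sum}
 x\mapsto\sum_{l\ge1}\lambda^l\,u_t^{ml}(\lambda^{-l}x).
\end{equation}
The summands are supported in disjoint annuli. So $H$ maps the ball of radius $\lambda^l$ onto $\{W\le\lambda^{2l}\}$, and $W\circ H=\|z\|^2$ near the boundary of this ball, for every $l\ge1$.

\emph{Step 2: Straightening the levels in between.} On $\{1\le\|z\|\le\lambda\}$ consider $F^l(z)=\lambda^{-2l}W(H(\lambda^lz))$, $l\ge1$. This function has no critical point and equals $\|z\|^2$ near the boundary. It is determined by $u^{ml}$, by $u^{m(l+1)}$ and by the restriction of $W_{ml}$ to a fixed annulus. So it belongs to a finite list.

By (T2), choose a path $F^l_t$ from $\|z\|^2$ to $F^l$, and set
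\[
 \tilde u^l_t=-\,\partial_tF^l_t\,\frac{\nabla F^l_t}{\|\nabla F^l_t\|^2}.
\]
This field is compactly supported in the open shell, and $F^l_t$ is constant along its trajectories. Let $G$ be the time-one map of $\sum_{l\ge1}\lambda^l\tilde u^l_t(\lambda^{-l}x)$. The supports are again disjoint. Hence $\Psi=H\circ G$ satisfies $W\circ\Psi=\|z\|^2$ for $\|z\|\ge\lambda$.

\emph{Step 3: Bounds.} The rescaling in~\eqref{eq:sum} preserves the supremum of the first derivative. Since the supports are disjoint and the lists are finite, both $H$ and $G$ have cost at most $C$. Each of them is the identity near $0$, and on each of its annuli it is a rescaled copy of one of finitely many diffeomorphisms. This gives the derivative bounds.
\end{proof}

\begin{lemma}\label{lem:straight45}
Let $n=4$, or let $n=5$ and $\Sigma(p_H)\cong S^4$. There is a bi-Lipschitz homeomorphism $\Psi$ of $\R^n$ with $W(\Psi(z))=\|z\|^2$ for large $\|z\|$. Moreover, $|\det\nabla\Psi^{-1}|$ agrees almost everywhere with a smooth function $j>0$, and $\|\nabla^i\log j(x)\|=O(\|x\|^{-i})$ at infinity for $i=0,1,2$.
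\end{lemma}

\begin{proof}
\emph{Step 1: The exterior.} By (T3) or by assumption, we can choose orientation-preserving diffeomorphisms $\alpha_k:S^{n-1}\to\partial\Omega_k$ from a finite list. For $n=5$ we use (T1) to choose them so that they extend to diffeomorphisms from the ball onto $\Omega_k$. Let $\Gamma_{k,r}:\partial\Omega_k\to\{W_k=r^2\}$ be the map along gradient lines. The diffeomorphisms
\[
 g_k=\alpha_k^{-1}\circ\Gamma_{k,2}^{-1}\circ(2\alpha_{k+1})
\]
of $S^{n-1}$ preserve orientation and belong to a finite list. Given a path $g_{k,r}$, $1\le r\le2$, that equals $\Id$ near $r=1$ and $g_k$ near $r=2$, define
\begin{equation}\label{eq:shell}
 \Psi(2^kr\theta)=2^k\,\Gamma_{k,r}\bigl(\alpha_k(g_{k,r}(\theta))\bigr),\qquad\theta\in S^{n-1},\quad k\ge k_1 .
\end{equation}
Then $W\circ\Psi=\|z\|^2$. Consecutive pieces agree on their common sphere. They join smoothly, because near that sphere both send rays to gradient lines of $W$. For $n=4$, (T3) provides smooth paths $g_{k,r}$.

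For $n=5$ we use a volume-preserving version of Alexander's trick. By the disc theorem, $g_k$ is smoothly isotopic to a diffeomorphism $g'$ supported in a small ball around the origin of a volume-preserving chart. By Moser's theorem~\cite{Moser}, applied with compact support in this ball, we may assume that $g'$ preserves volume.

In the chart put $a_t(y)=t\,g'(y/t)$ for $0<t\le1$, with $g'$ extended by the identity, and put $a_0=\Id$. These maps of $S^4$ preserve volume. They and their inverses are jointly Lipschitz in $(t,y)$, since $\partial_ta_t=g'(y/t)-\nabla g'(y/t)\,y/t$ is bounded. Take $g_{k,r}=b_r\circ a_{t(r)}$. Here $b_r$ is a smooth isotopy from $\Id$ to $g_k\circ(g')^{-1}$, the smooth function $t(r)$ goes from $0$ to $1$, and both are constant near the endpoints.

On each shell, $\Psi$ is now a smooth diffeomorphism composed with a bi-Lipschitz map that preserves $\|z\|$ and Lebesgue measure. The latter factor does not affect $j$. In both dimensions, only finitely many rescaled pieces occur in~\eqref{eq:shell}. This gives uniform local bi-Lipschitz bounds, as well as the bounds on $j$.

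\emph{Step 2: The interior.} For $n=5$, extend $\alpha_{k_1}$ over the ball and match collars. This completes the construction in that case.

For $n=4$, rescale so that $\Psi$ is given outside the unit ball, with image the exterior of $\Omega=\Omega_{k_1}$. Extend it slightly inwards along gradient lines. Choose $\varepsilon>0$ and a round sphere in the interior of $\Omega$ that encloses $\varepsilon\Omega$.

We claim that $N=\Omega\setminus\operatorname{int}(\varepsilon\Omega)$ is diffeomorphic to $S^3\times[0,1]$. Let $X$ and $X'$ be the closed oriented manifolds obtained by capping $\Omega$ and its closed complement in $S^4=\R^4\cup\{\infty\}$ with balls. By (T3), the choice of gluing maps is irrelevant, and $X\#X'\cong S^4$. Now cap both boundary components of $N$. Cutting along the round sphere shows that the result is again $X\#X'$. So $N$ is $S^4$ with two disjoint open balls removed, and the disc theorem proves the claim.

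By (T3) and uniqueness of collars, there is a diffeomorphism from $\{\varepsilon\le\|z\|\le1\}$ onto $N$ that equals $\Psi$ near the outer sphere and $\varepsilon\Psi(\cdot/\varepsilon)$ near the inner one. Extend it to the unit ball by $\Psi(\varepsilon z)=\varepsilon\Psi(z)$ and $\Psi(0)=0$. The resulting homeomorphism of $\R^4$ is bi-Lipschitz, and it is a smooth diffeomorphism away from $0$.

It remains to correct the Jacobian $J=\det\nabla\Psi$ at the origin. Note that $J(\varepsilon z)=J(z)$ in the punctured unit ball. Choose a smooth $\tilde J>0$ on $\R^4\setminus\{0\}$ that equals $J$ near $0$, equals $1$ for $\|z\|\ge1$, and satisfies $4\int_0^1\tilde J(t\theta)t^3\,\d t=1$ for every $\theta\in S^3$. The map
\[
 \Theta(r\theta)=\Bigl(4\int_0^r\tilde J(t\theta)\,t^3\,\d t\Bigr)^{1/4}\theta
\]
is a diffeomorphism of $\R^4\setminus\{0\}$ with Jacobian $\tilde J$. It is the identity for $r\ge1$ and commutes with multiplication by $\varepsilon$ near $0$, so it is bi-Lipschitz. Replace $\Psi$ by $\Psi\circ\Theta^{-1}$. The new map has Jacobian $1$ near the origin, so $j$ is smooth everywhere.
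\end{proof}

\end{document}
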